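# A Short Proof that Approximating MAP Requires Low Tree-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwisthout (2015) showed that the MAP problem in Bayesian networks cannot be approximated by value, by structure, or by rank in time $f(\mathbf G)\cdot\|\mathcal B\|^{o(\mathrm{tw}/\log \mathrm{tw})}$ unless the Exponential Time Hypothesis fails. That proof rests on Marx's lower bound for constraint satisfaction and treats each notion of approximation separately. We give an elementary proof that starts from 3SAT and handles all three notions with one network. It uses no earlier lower bound, no graph embedding, and no Sparsification Lemma. It also improves the exponent to the optimal $o(\mathrm{tw})$ and allows $f$ to be arbitrary. The same reduction gives lower bounds that depend only on the hardness of Clique.

## 1. Introduction

Given observations of some variables in a Bayesian network, the MAP problem asks for the most probable joint value of a chosen set of other variables. The problem is hard to solve and hard to approximate (Park & Darwiche, 2004), and the standard exact methods take time exponential in the tree-width of the network. Kwisthout (2015, Section 4) proved that, under the Exponential Time Hypothesis (ETH), approximation does not remove this dependence on tree-width. This holds whether the output should be nearly as probable as the optimum (*value*), resemble it (*structure*), or be among the few best explanations (*rank*).

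That proof has several layers. The Sparsification Lemma (Impagliazzo, Paturi, & Zane, 2001) makes a formula sparse. The embedding theorem of Marx (2010) turns it into a binary constraint satisfaction instance on a prescribed graph. A reduction by Kwisthout, Bodlaender, and van der Gaag (2010) builds a network along a tree-decomposition of that graph. Finally, a gadget is added for each notion of approximation. The second layer has since been simplified (Karthik, Marx, Pilipczuk, & Souza, 2024; Curticapean, Döring, Neuen, & Wang, 2024), but those proofs still need sparsification and a routing argument.

The closest earlier construction to ours is the reduction from Clique to inference of Bodlaender, Donselaar, and Kwisthout (2022, Theorem 6). One could avoid routing by combining it with the lower bound for Clique of Chen, Huang, Kanj, and Xia (2006). However, the standard proof of that bound again uses sparsification, and the three approximation problems would remain to be treated.

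We remove these layers with two observations. First, if the variables of a formula are cut into $k$ blocks, then every clause lies within three blocks. One node for each triple of blocks can therefore check all clauses, however many there are. Second, on a suitable network, all three kinds of approximation must give at least one variable a value of nonzero probability, and this is enough to guide a search for a satisfying assignment.

The individual devices are known. Grouping variables and checking triples of groups is the reduction from Max-3SAT to hyperclique detection (Williams, 2007; Lincoln, Vassilevska Williams, & Williams, 2018). Networks with uniform roots and deterministic test nodes go back to Cooper (1990). Padding the ranking with an independent uniform variable is taken from Kwisthout (2015). Copying a variable and then using self-reduction is standard for Hamming approximation (Feige, Langberg, & Nissim, 2000; Sheldon & Young, 2013). Our contribution is to combine them into a direct proof of the whole theorem.

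Subexponential algorithms for 3SAT were announced in October 2026 (see Molter, 2026, for an account). If they are correct, the ETH fails for reasons unrelated to MAP. We make no use of these announcements, and our reduction is unconditional, so it remains informative in either case.

Section 2 fixes notation, and Section 3 identifies what the three notions of approximation have in common. Section 4 proves the theorem. Section 5 draws consequences that do not involve the ETH, and Section 6 concludes.

## 2. Preliminaries

This section collects the definitions that we need. All algorithms are deterministic.

### 2.1 Bayesian Networks

A Bayesian network $\mathcal B$ is a directed acyclic graph whose nodes are finite-valued variables, each with a table of rational probabilities conditional on its parents. The joint distribution $\Pr$ is the product of these tables. The tables are listed explicitly, the cardinalities of the variables are part of the input, and $\|\mathcal B\|$ is the length of the encoding.

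MAP
**Instance:** A network $\mathcal B$, an assignment $\mathbf e$ to a set $\mathbf E$ of evidence nodes, and an explanation set $\mathbf H$ disjoint from $\mathbf E$.
**Output:** An assignment $\mathbf h^*$ to $\mathbf H$ that maximizes $\Pr(\mathbf h^*,\mathbf e)$.

An assignment $\mathbf h$ to $\mathbf H$ is an *explanation*. It is *possible* if $\Pr(\mathbf h,\mathbf e)>0$. When $\Pr(\mathbf e)=0$, an algorithm may return anything within its time bound.¹

### 2.2 Tree-Width

The moralized graph $\mathbf G^{\mathbf M}_{\mathcal B}$ is the undirected graph that joins two nodes if one is a parent of the other or if they share a child. A tree-decomposition of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The tree-width $\mathrm{tw}$ is the least width of a tree-decomposition. Every clique lies in some bag, so a graph with a clique on $k$ vertices has tree-width at least $k-1$.

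### 2.3 Complexity Theory

The ETH (Impagliazzo & Paturi, 2001) asserts that, for some $\gamma>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{\gamma n})$. Clauses are not repeated, so formulas have length polynomial in $n$. We describe our reduction in terms of the following problem.

Ternary CSP
**Instance:** An integer $k\ge4$, a finite nonempty set $D$, and, for each three-element set $T\subseteq\{1,\dots,k\}$, a relation $R_T\subseteq D^T$ given as a table of $|D|^3$ bits.
**Question:** Is there a *solution*, that is, a tuple $(x_1,\dots,x_k)\in D^k$ with $(x_i)_{i\in T}\in R_T$ for every $T$?

---
¹ If the time bound is promised only when $\Pr(\mathbf e)>0$, add a clock. Each 3SAT algorithm built in Section 4 uses a single graph, so a fixed polynomial serves as its clock.

## 3. Approximating MAP

We take the notions of Kwisthout (2015), each over its whole nontrivial range. The rank $m\ge1$ is an arbitrary constant, while $\rho$ and $d$ may depend on the instance in any way.

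**Definition 3.1 (approximation of MAP)** *Let $\Pr(\mathbf e)>0$. An explanation $\mathbf h$ is*

- *an* additive value-approximation *if $\Pr(\mathbf h^*,\mathbf e)-\Pr(\mathbf h,\mathbf e)\le\rho$, where $\rho<\Pr(\mathbf h^*,\mathbf e)$;*
- *a* relative value-approximation *if $\Pr(\mathbf h^*\mid\mathbf e)\le\rho\cdot\Pr(\mathbf h\mid\mathbf e)$, where $\rho<\infty$;*
- *a* structure-approximation *if it differs from some optimal explanation in at most $d$ variables, where $d<|\mathbf H|$;*
- *an* $m$-rank-approximation *if fewer than $m$ explanations are strictly more probable given $\mathbf e$.*

The upper limits on $\rho$ and $d$ cannot be relaxed, since beyond them every explanation qualifies. An algorithm *approximates MAP* if, whenever $\Pr(\mathbf e)>0$, its output meets at least one of the four conditions. Exact algorithms are a special case. We use only the following consequence of the definition.

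**Lemma 3.2** *Suppose that at least $m$ explanations are possible. Then any explanation that meets a condition of Definition 3.1 agrees with some possible explanation in at least one variable.*

*Proof.* Optimal explanations are possible, and a structure-approximation agrees with one of them somewhere. In the other three cases $\mathbf h$ is itself possible. Indeed, $\Pr(\mathbf h,\mathbf e)=0$ would violate both value inequalities and would leave at least $m$ explanations strictly more probable than $\mathbf h$. □

## 4. The Necessity of Low Tree-Width

In this section we prove the following theorem. The result of Kwisthout (2015) is the case in which $f$ is computable and $a(w)=o(w/\log w)$.

**Theorem 4.1** *Fix integers $\ell,m\ge1$. Suppose that an algorithm approximates MAP by value, by structure, or by rank $m$, on instances with $|\mathbf H|=\ell$, in time*

$$f(\mathbf G^{\mathbf M}_{\mathcal B})\cdot\|\mathcal B\|^{a(\mathrm{tw}(\mathbf G^{\mathbf M}_{\mathcal B}))},\tag{1}$$

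*where $f$ is any function and $a(w)=o(w)$. Then the ETH fails.*

We may assume that $f\ge1$ and $a\ge1$. The proof occupies Sub-sections 4.1 to 4.3.

### 4.1 The Network

From a Ternary CSP instance $\mathcal I$ we build a network $\mathcal B_{\mathcal I}$ with three kinds of nodes.

- The roots are $X_1,\dots,X_k$, each uniform on $D$, and $M$, uniform on $\{1,\dots,m\}$.
- For each triple $T$, a binary node $C_T$ has parents $(X_i)_{i\in T}$. It is TRUE exactly when their values form a tuple of $R_T$.
- Each of the nodes $H_1,\dots,H_\ell$ has parents $X_1$ and $M$, and equals the pair $(X_1,M)$.

The evidence $\mathbf e$ sets every $C_T$ to TRUE, and $\mathbf H=\{H_1,\dots,H_\ell\}$. Thus $\mathbf e$ holds exactly when $(X_1,\dots,X_k)$ is a solution. If $N(v)$ is the number of solutions with $x_1=v$, then

$$\Pr\big(H_1=\dots=H_\ell=(v,r),\ \mathbf e\big)=\frac{N(v)}{m\,|D|^k}.\tag{2}$$

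Explanations in which two of the $H_j$ differ have probability zero.

The moralized graph does not depend on $D$ or on the relations; call it $\mathbf G_k$. Its tree-width is $k-1$. For the lower bound, any two $X_i$ share a child, so they form a clique. For the upper bound, start with the bag $\{X_1,\dots,X_k\}$. Attach to it each bag $\{C_T\}\cup\{X_i:i\in T\}$, and one path formed by the bags $\{X_1,M,H_j\}$.

The tables have $O(k^3|D|^3)$ entries in total, each of $O(\log(k|D|))$ bits. Hence the size of $\mathcal B_{\mathcal I}$ and the time to build it are at most $ck^4|D|^4$, where $c$ depends only on $\ell$ and $m$.

### 4.2 From Approximations to Solutions

The next lemma needs no assumption on the growth of $a$.

**Lemma 4.2** *If an algorithm approximates MAP on instances with $|\mathbf H|=\ell$ in time (1), then Ternary CSP can be decided in time*

$$O\Big(k\,\ell^k\cdot f(\mathbf G_k)\cdot\big(ck^4|D|^4\big)^{a(k-1)}\Big).$$

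*Proof.* Run the algorithm on $\mathcal B_{\mathcal I}$. From its output $(v_1,r_1),\dots,(v_\ell,r_\ell)$, keep the list $v_1,\dots,v_\ell$. If the output is not an explanation, keep the empty list.

Suppose that $\mathcal I$ is solvable. By (2), at least $m$ explanations are possible. By Lemma 3.2, the output agrees with a possible explanation in some $H_j$, and then $N(v_j)>0$ by (2). So the list contains a value that $x_1$ takes in a solution. By renumbering the variables, one call gives such a list for any chosen $x_i$.

Now branch on the list for $x_1$. In the branch for $v$, impose $x_1=v$ by deleting all conflicting tuples from the relations. This is again an instance with $k$ variables over $D$. Continue in the same way with $x_2,\dots,x_k$. At depth $k$, test whether the chosen values solve $\mathcal I$, and accept if some test succeeds.

If $\mathcal I$ is unsolvable, no test succeeds. If it is solvable, then every solvable instance at depth less than $k$ has a solvable child, so some test succeeds. There are at most $\ell^k$ tests and at most $k\ell^k$ calls, all on networks with moralized graph $\mathbf G_k$. □

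### 4.3 Proof of the Theorem

*Proof of Theorem 4.1.* Fix $k\ge4$, and let $\phi$ be a 3SAT formula with $n$ variables. After adding fewer than $k$ unused variables, divide the variables into $k$ blocks of size $b=\lceil n/k\rceil$. Put $D=\{0,1\}^b$. Let $R_T$ consist of the assignments to the three blocks in $T$ that satisfy every clause whose variables all lie in those blocks. Each clause lies within some three blocks, so the solutions of this instance are exactly the satisfying assignments of $\phi$.

Since $k$ is fixed, the relations can be computed in time $|D|^3n^{O(1)}=O(|D|^4)$, and $f(\mathbf G_k)$ is a constant. Lemma 4.2 therefore decides $\phi$ in time

$$O\big(|D|^{4a(k-1)}\big)=O\big(2^{\gamma_k n}\big),\qquad\text{where }\gamma_k=\frac{4\,a(k-1)}{k}.$$

As $a(w)=o(w)$, we can make $\gamma_k$ smaller than any given $\gamma>0$ by choosing $k$ large. Hence the ETH fails. □

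### 4.4 Restricted Instances

The theorem is now proved. The instances of Kwisthout (2015) have some further properties, such as little or no evidence, and value-approximation is also phrased there through a fixed threshold. For completeness we recover these variants. The node $Y$ below is adapted from Sub-section 4.3 of that paper.

**Proposition 4.3** *The ETH also fails if any of the following can be done in time (1) with $a(w)=o(w)$:*

1. *approximating MAP with $|\mathbf H|=\ell$ and one evidence node;*
2. *approximating MAP by structure or by rank, with $|\mathbf H|=\ell$ and no evidence;*
3. *solving MAP when there is no evidence and $\mathbf H$ is one binary node without children;*
4. *for a fixed rational $0<\epsilon<1$, finding an explanation with $\Pr(\mathbf h,\mathbf e)>\epsilon$ whenever there is one (and, if $\epsilon>1/2$, reporting when there is none).*

*Proof.* For item 1, number the test nodes $C_1,\dots,C_t$. Add arcs $C_{j-1}\to C_j$, and make $C_j$ FALSE whenever $C_{j-1}$ is FALSE. It now suffices to observe $C_t=\text{TRUE}$, and (2) is unchanged. For the other items we start from this network without the observation. Write $p=\Pr(C_t=\text{TRUE})$ and $\delta=|D|^{-k}$. Then $p\ge\delta$ if $\mathcal I$ is solvable, and $p=0$ otherwise.

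For item 2, add a node $Z$ with parents $X_1$, $M$, and $C_t$. It equals $(X_1,M)$ if $C_t$ is TRUE, and is uniform on $D\times\{1,\dots,m\}$ otherwise. Let each $H_j$ instead be a copy of its only parent $Z$. The explanation that is $(v,r)$ everywhere has probability

$$\frac{N(v)}{m|D|^k}+\frac{1-p}{m|D|}.$$

If $\mathcal I$ is solvable, at least $m$ of these explanations have $N(v)>0$, and they are strictly more probable than all others. A structure- or rank-approximation agrees with one of them somewhere, which is all that the proof of Lemma 4.2 needs.

For item 3, replace $M$ and the $H_j$ by a binary child $Y$ of $C_t$, and put $\mathbf H=\{Y\}$. Let $Y$ be TRUE if $C_t$ is TRUE, and otherwise FALSE with probability $(1+\delta)/2$. Then $\Pr(Y=\text{FALSE})=(1-p)(1+\delta)/2$. This is above $1/2$ if $p=0$ and below $1/2$ if $p\ge\delta$, so one call decides $\mathcal I$.

For item 4 with $\epsilon\le1/2$, add to the last network an isolated evidence node whose observed value has probability $2\epsilon$. Exactly the optimal value of $Y$ then exceeds the threshold. For $\epsilon>1/2$, instead set $\Pr(Y=\text{TRUE}\mid C_t=\text{FALSE})=\epsilon$. Then $\Pr(Y=\text{TRUE})=\epsilon+(1-\epsilon)p$, so some explanation exceeds the threshold exactly when $p>0$.

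In each case the graph is fixed once $k$ is, and the size bound still holds with a larger $c$. Deleting the $X_i$, and $Z$ if present, from the moralized graph leaves a forest. The tree-width thus lies between $k-1$ and $k+2$, and the argument of Sub-section 4.3 applies. □

### 4.5 Discussion

The exponent in Theorem 4.1 is optimal up to a constant factor. There are at most $\|\mathcal B\|^\ell$ explanations, and evaluating each with the junction tree algorithm (Lauritzen & Spiegelhalter, 1988) solves MAP in time (1) with $a(w)=w+\ell+O(1)$.

The branching step also lets us ask less of the approximation algorithm than the earlier gadgets do. The earlier value gadget needs the algorithm to reveal whether the evidence has probability zero. The earlier structure gadget needs to know which output variable is correct: its optimum is all TRUE or all FALSE, and a mixed output agrees with both somewhere. Lemma 4.2 needs neither piece of information.

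Like the original theorem (see Kwisthout, 2015, footnote 5 and Sub-section 4.5), ours concerns algorithms that accept arbitrary networks. Neither asserts that every family of networks of unbounded tree-width is hard. One hard graph for each $k$ is therefore enough, which is why Marx's theorem about all graphs can be dropped.

## 5. Lower Bounds Without the ETH

Lemma 4.2 does not mention 3SAT, so it applies to other source problems as well. Clique asks whether a simple graph with $n$ vertices has $k$ pairwise adjacent vertices. It is $\mathsf{W[1]}$-complete for the parameter $k$ (Downey & Fellows, 1999).

**Corollary 5.1** *Suppose that an algorithm approximates MAP on instances with $|\mathbf H|=\ell$ in time (1), with $f$ computable. If $a(w)=o(w)$, then Clique can be decided in time $g(k)\cdot n^{o(k)}$ for a computable function $g$. If $a$ is constant, then $\mathsf{FPT}=\mathsf{W[1]}$.*

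*Proof.* For $k\le3$, use exhaustive search. Otherwise let $D$ be the vertex set, and let every $R_T$ consist of the triples of pairwise adjacent vertices. The solutions are the ordered $k$-cliques. Choose an integer $s$ with $a(k-1)\le sk$ for all $k\ge4$. Lemma 4.2 gives time $O(g(k)\cdot n^{4a(k-1)})$, where $g(k)=k\ell^kf(\mathbf G_k)(ck^4)^{sk}$. Both claims follow. □

## 6. Conclusion

We derived the tree-width lower bound for value-, structure-, and rank-approximation of MAP from one network and a bounded search tree. The proof starts from the definition of the ETH and removes the logarithmic loss in the exponent. It also shows that the three problems are hard for the same reason: it is already hard to produce a short list of values for one variable, at least one of which is consistent with the evidence.
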